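# Tracking without preview for nonlinear systems with bounded feedback controllers: a martingale criterion

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine when a single controller that does not know the future of the reference can track a whole class of trajectories exponentially. We consider smooth systems $\dot q=F(q,\xi)$, $\dot\xi=G(q,\xi)+\tau$. The references form a closed, shift-invariant class, with bounded inputs and with states bounded up to symmetries. No persistent excitation is assumed. Uniform local exponential tracking is possible if and only if certain adjoint martingales grow, and their growth exponent is the supremum of the achievable rates. This holds for the usual error norm and for a weighted error suited to underactuated vehicles. If there is no deterministic singular arc satisfying the Legendre condition, any positive input margin gives convergence from every state from which the initial point of the reference is reachable. The martingales cannot be avoided: we exhibit a system whose linearization along every reference is controllable on every interval, and for which no causal controller makes tracking Lyapunov stable.

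## 1. Introduction

An underactuated vehicle is often asked to follow a trajectory produced online by a pilot, a planner or another vehicle. The trajectory is feasible, but its future is unknown. For surface vessels, tracking controllers usually come with a hypothesis on that future. Jiang [2] assumed a persistently exciting yaw rate. Do, Jiang and Pan [3] treated several families of references with one controller, and Ma [4] allowed the excitation to come from the surge velocity. Laghrouche, Harmouche and Chitour [1] used saturated inputs and proposed the much weaker hypothesis that the reference heading has no limit (see Remark 2). Recent designs address parking and docking to a moving ship [5]. These works raise a general question: which classes of references can one causal controller track?

Partial answers are known. Lizárraga [6] found obstructions to continuous memoryless feedbacks that stabilize all trajectories, while transverse functions [7] give practical tracking. Control contraction metrics [8] are sufficient for exponential tracking of all trajectories. They are known to be necessary under additional hypotheses [8], [9], and they exclude a vessel at rest, whose linearization is not stabilizable.

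In this paper, we give an exact answer for uniform local exponential tracking. It applies to systems with constant input directions and to classes of references that are compact up to symmetries.

- Theorem 1 gives a necessary and sufficient condition and the optimal rate. The condition bears on singular arcs whose reference is *random* and whose adjoint vector is a *martingale*, up to the adjoint flow. The controller is bounded, but for the weighted error its bound is not prescribed.
- Theorem 2 treats prescribed saturations. In the absence of deterministic Legendre arcs, any input margin yields convergence, provided the initial point of the reference is reachable.
- Theorem 3 shows that the random arcs are a real obstruction. In an explicit example, an arbitrarily short preview cancels all small errors exactly, yet no causal controller is even Lyapunov stable.

Several tools are classical. Martingales appear as multipliers for causality constraints in stochastic programming [10] and in model-free finance [11]. Stabilizability of a fixed linear system is dual to a weak observability inequality [12]. The Legendre condition, indefinite vector-valued quadratic forms and oscillatory inputs belong to geometric control [13], [14]. Pursuit along a trail is used in linear differential games [15]. To our knowledge, the criterion, the general convergence theorem and the counterexample are new.

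Section 2 introduces the models, and Section 3 states the problem and the conditions. The criterion is proved in Section 4 and the global result in Section 5. Section 6 contains applications and the counterexample, and Section 7 concludes.

## 2. System Model

### 2.1 Physical Model

The vessel of [1] has position $(x,y)$, heading $\psi$, and surge, sway and yaw velocities $u,v,r$. Its equations are

$$
\begin{aligned}
\dot x&=u\cos\psi-v\sin\psi, & \dot y&=u\sin\psi+v\cos\psi, & \dot\psi&=r,\\
\dot u&=vr/c-au+\tau_1, & \dot v&=-cur-bv, & \dot r&=\kappa uv-dr+\tau_2 .
\end{aligned}\tag{1}
$$

Here $a,b,d>0$, $c=m_1/m_2$ and $\kappa=(m_1-m_2)/m_3$, where the $m_i>0$ are the inertias.

A second example is a spacecraft with torques about two principal axes whose moments of inertia differ:

$$
\dot R=R\hat\omega,\quad \dot\omega_1=c_1\omega_2\omega_3+\tau_1,\quad \dot\omega_2=c_2\omega_3\omega_1+\tau_2,\quad \dot\omega_3=c_3\omega_1\omega_2, \tag{2}
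$$

with $R\in SO(3)$ and $c_3\ne0$.

### 2.2 Model for control

Both models have the form

$$
(S)\qquad \dot q=F(q,\xi),\qquad \dot\xi=G(q,\xi)+\tau,\qquad X=(q,\xi)\in Q\times\mathbb R^m .
$$

Here $Q$ is a complete connected Riemannian manifold of dimension $n$, and $F,G$ are smooth. We fix a group $\Gamma$ of isometries of $Q$, possibly trivial, that leaves $F$ and $G$ invariant.

For (1), $q=(x,y,\psi,v)\in\mathbb R^4$ and $\xi=(u,r)$, and $\Gamma=\mathbb R^2\times2\pi\mathbb Z$ translates $(x,y,\psi)$. For (2), $q=(R,\omega_3)$ and $\xi=(\omega_1,\omega_2)$. Any smooth control system takes the form $(S)$ once an integrator is added to each input.

## 3. Problem Formulation

A reference is a solution $X_{re}=(q_{re},\xi_{re})$ of $(S)$ on $[0,\infty)$, with measurable input $\tau_{re}$, that belongs to a given nonempty class $\mathcal R$.

**Assumption 1.** The reference inputs take values in a compact convex set $V$. The reference states lie in $\Gamma K$ for a compact set $K$. The class $\mathcal R$ is closed under $\Gamma$, forward time shifts and locally uniform limits.

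We write $\mathcal R_T$ for the set of restrictions of references to $[0,T]$. By the Arzelà–Ascoli theorem, those starting in $K$ form a compact set. After enlarging $K$, countably many translates of $K$ cover the reference states. A symmetry that brings a reference state into $K$ can therefore be chosen in a Borel way.

A *causal controller* assigns to an initial state and a reference a solution $X$ of $(S)$, in such a way that $X(t)$ is a Borel function of $X(0)$ and $X_{re}|_{[0,t]}$. It need only be defined for the initial states under consideration. This covers time-varying, discontinuous and dynamic feedbacks, which may use $\tau_{re}(t)$.

Set $e_q=\exp_{q_{re}}^{-1}q$ and $e_\xi=\xi-\xi_{re}$. In Euclidean space, $e_q=q-q_{re}$. In an orthonormal frame parallel along $q_{re}$, Taylor's formula gives, for small errors,

$$
\dot e_q=A(t)e_q+B(t)e_\xi+\tfrac12H(t)(e_\xi,e_\xi)+O\big(|e_q|^2+|e_q||e_\xi|+|e_\xi|^3\big). \tag{3}
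$$

The coefficients $A=\nabla_qF$, $B=\partial_\xi F$ and $H=\partial_\xi^2F$ are evaluated at $X_{re}(t)$. By Assumption 1, they are bounded and Lipschitz in $t$. These bounds and the remainder are uniform over $\mathcal R$.

Let $\Phi(t,s)$ be the transition matrix of $A$. Intrinsically, it is the differential of the flow of $F(\cdot,\xi_{re})$, and it depends continuously on the reference.

We measure the error by

$$
N_i=\operatorname{dist}(q,q_{re})+|e_\xi|^i,\qquad i=1,2 .
$$

A controller *achieves the rate* $\lambda>0$ in $N_i$ if there are $C,\varepsilon_0>0$ such that, for every reference,

$$
N_i(0)\le\varepsilon_0\quad\Longrightarrow\quad N_i(t)\le Ce^{-\lambda t}N_i(0)\quad\text{for all } t\ge0. \tag{4}
$$

For $i=1$ this is ordinary exponential stability. For $i=2$, the actuated variables may overshoot to the square root of the initial error. Both imply Lyapunov stability.

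**Definition.** An *arc of order 1* on $[0,T]$ consists of a probability space with a filtration $(\mathcal F_t)$, an adapted random element $X_{re}$ of $\mathcal R_T$, and an integrable random covector $\pi$ at $q_{re}(T)$, such that

$$
p(t):=\mathbb E\big[\pi\,\Phi(T,t)\mid\mathcal F_t\big]
$$

satisfies, almost surely for each $t\in(0,T)$,

$$
p(t)B(t)=0. \tag{5}
$$

The arc has *order 2* if it also satisfies, in the same sense, the Legendre condition

$$
p(t)H(t)(\alpha,\alpha)\ge0\qquad\text{for all }\alpha\in\mathbb R^m. \tag{6}
$$

The process $p(t)\Phi(t,0)$ is a martingale. When nothing is random, $\dot p=-pA$, and we recover the usual singular arcs. Define

$$
\Lambda_i(T)=\sup\big\{\mathbb E|p(0)| : \text{arcs of order } i \text{ on } [0,T],\ \mathbb E|\pi|\le1\big\},\qquad
\lambda_i=\sup_{T>0}\frac{-\ln\Lambda_i(T)}{T},
$$

where $\lambda_i=+\infty$ is allowed. We consider the following conditions.

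**C1($i$):** $\Lambda_i(T)<1$ for some $T>0$. Equivalently, $\lambda_i>0$.

**C2:** For every $T>0$, every deterministic arc of order 2 on $[0,T]$ has $\pi=0$.

**Remark 1.** For a linear system, C1 reduces to the usual stabilizability test. For the vessel at rest with $\psi=0$, the constant covector $dy+dv/b$ defines an arc of order 1. Hence C1(1) fails as soon as the reference may stand still. This arc violates (6), which is the reason for considering $N_2$.

## 4. Controller design

We begin with a lemma on the motions produced by small oscillations. Any Lipschitz function $E$ with $E(0)=e_\xi(0)$ can be imposed as the error $e_\xi$, by the feedback

$$
\tau=\tau_{re}+G(X_{re})-G(X)+\dot E. \tag{7}
$$

A *plan* is a finite list $P=(w,\alpha_1,\dots,\alpha_J)$ of functions in $C_c^\infty((0,T),\mathbb R^m)$. Its *effect* along a reference is

$$
L_P=\int_0^T\Phi(T,t)\Big[B(t)w+\sum_{j=1}^JH(t)(\alpha_j,\alpha_j)\Big]dt .
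$$

Effects form a convex cone. To add two effects, add the functions $w$ and concatenate the lists of $\alpha_j$. To multiply an effect by $s\ge0$, multiply $w$ by $s$ and each $\alpha_j$ by $\sqrt s$.

Given $M,\varepsilon>0$, we put $\theta=\sqrt\varepsilon/M$ and

$$
E(t)=(1-t/\theta)_+\,e_\xi(0)+\varepsilon w(t)+2\sqrt\varepsilon\sum_{j=1}^J\alpha_j(t)\sin(jt/\theta). \tag{8}
$$

**Lemma 1.** *Fix $T$, $J$ and a bound on the $C^1$ norms of the plans. There is $C_0$ such that, for each $M>0$ and all small $\varepsilon$, the controller (7)–(8) started with $N_2(0)\le\varepsilon$ satisfies*

$$
e_\xi(T)=0,\qquad \max_{[0,T]}N_2=O(\varepsilon),\qquad |\tau-\tau_{re}|\le C_0M+O(\sqrt\varepsilon),
$$

$$
e_q(T)=\Phi(T,0)e_q(0)+\varepsilon L_P+\Delta+O(\varepsilon^{3/2}),\qquad |\Delta|\le C_0\varepsilon/M .
$$

*These estimates are uniform over references and plans, and the constants in $O(\cdot)$ may depend on $M$.*

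*If $e_\xi(0)=0$ and the reference and the $\alpha_j$ are fixed, then $\Delta=o(\varepsilon)$. This remains true uniformly when each $\alpha_j$ is multiplied by a constant in $[0,1]$.*

*Proof.* We apply variation of constants to (3). If $f$ is Lipschitz and $k$ is a nonzero integer, integration by parts gives

$$
\Big|\int_0^tf(s)e^{\mathrm iks/\theta}ds\Big|\le\theta\big(2\|f\|_\infty+T\|\dot f\|_\infty\big),\qquad t\le T. \tag{9}
$$

Consider first $\int_0^t\Phi(t,s)BE\,ds$. The first term of (8) is at most $\sqrt\varepsilon$ in size and is supported in $[0,\theta]$. The third term is estimated by (9). Together they contribute at most $C_0\sqrt\varepsilon\,\theta=C_0\varepsilon/M$. We call $\Delta$ their contribution at $t=T$.

In the quadratic term, use $2\sin js\,\sin ks=\cos(j-k)s-\cos(j+k)s$ and (9). This gives

$$
\frac12\int_0^t\Phi(t,s)H(E,E)\,ds=\varepsilon\int_0^t\Phi(t,s)\sum_jH(\alpha_j,\alpha_j)\,ds+O(\varepsilon\theta+\varepsilon^{3/2}).
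$$

All terms other than the remainder of (3) therefore add up to at most $C_M\varepsilon$. As long as $|e_q|\le(C_M+1)\varepsilon$, that remainder is $O(\varepsilon^{3/2})$. For small $\varepsilon$, the bound on $e_q$ thus persists on $[0,T]$. This proves the estimates on the error. The estimate on $\tau$ follows by differentiating (8).

For the last claim, let $f_j=\Phi(T,\cdot)B\alpha_j$. It is Lipschitz and vanishes at $0$ and $T$, so

$$
\Delta=\frac{2\varepsilon}{M}\sum_j\frac1j\int_0^T\dot f_j(t)\cos(jt/\theta)\,dt .
$$

Each integral tends to zero by the Riemann–Lebesgue lemma. ∎

We can now state the criterion.

**Theorem 1.** *Let Assumption 1 hold, and let $i\in\{1,2\}$ and $\lambda>0$.*

*(a) If a causal controller, bounded or not, achieves the rate $\lambda$ in $N_i$, then $\lambda\le\lambda_i$.*

*(b) If $\lambda<\lambda_i$, then a causal controller with bounded inputs achieves the rate $\lambda$ in $N_i$. For $i=1$, it satisfies $|\tau-\tau_{re}|\le CN_1(0)$.*

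*In particular, some rate is achievable in $N_i$ if and only if Condition C1($i$) holds.*

**Proof of Theorem 1.** We first let the reference be drawn at random along an arc.

**Lemma 2.** *If a causal controller satisfies (4), then $\Lambda_i(T)\le Ce^{-\lambda T}$ for every $T>0$.*

*Proof.* Take an arc of order $i$ with $\mathbb E|\pi|\le1$. Start the system with $e_\xi(0)=0$ and $e_q(0)=\varepsilon p(0)^\top/|p(0)|$, taking $e_q(0)=0$ where $p(0)=0$. The initial state is $\mathcal F_0$-measurable. By causality, $e_\xi(t)$ is $\mathcal F_t$-measurable.

By (4), $e_q=O(\varepsilon)$ and $e_\xi=O(\varepsilon^{1/i})$, with deterministic constants. Integrate (3), apply $\pi$, and condition the integrand at time $t$ on $\mathcal F_t$. We obtain

$$
\mathbb E[\pi e_q(T)]=\varepsilon\,\mathbb E|p(0)|+\int_0^T\mathbb E\Big[pBe_\xi+\tfrac12pH(e_\xi,e_\xi)\Big]dt+O(\varepsilon^{3/2}).
$$

The first term in the integral vanishes by (5). The second is $O(\varepsilon^2)$ if $i=1$, and is nonnegative by (6) if $i=2$. The left-hand side is at most $Ce^{-\lambda T}\varepsilon$. Divide by $\varepsilon$ and let $\varepsilon\to0$. ∎

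Letting $T\to\infty$ proves (a).

For (b), we need plans that are chosen causally. Let $\Omega$ be the compact metrizable space of pairs $(X_{re},e_0)$, where $X_{re}\in\mathcal R_T$ starts in $K$ and $e_0$ is a tangent vector at $q_{re}(0)$ with $|e_0|\le1$. A *causal plan* is a plan, depending on the point of $\Omega$, each of whose entries is a finite sum of terms

$$
\varphi(t)\,g\big(e_0,X_{re}(t_1),\dots,X_{re}(t_k)\big).
$$

Here $0\le t_1\le\dots\le t_k<T$, the map $g$ is continuous and $\mathbb R^m$-valued, and $\varphi\in C_c^\infty((t_k,T))$. For $i=1$ we allow only plans with $J=0$. A causal plan reads finitely many samples of the reference, and its $C^1$ norm in $t$ is bounded on $\Omega$.

**Lemma 3.** *With the infimum taken over causal plans,*

$$
\beta:=\inf_P\ \max_\Omega\,\big|\Phi(T,0)e_0+L_P\big|\le\Lambda_i(T).
$$

*Proof.* Let $\hat\Omega$ be the compact space of triples $(X_{re},e_0,\pi)$, where $(X_{re},e_0)\in\Omega$ and $\pi$ is a covector at $q_{re}(T)$ with $|\pi|\le1$. The functions

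$$
f_P=\pi\big(\Phi(T,0)e_0+L_P\big)
$$

form a convex subset of $C(\hat\Omega)$. This subset is disjoint from the open convex set $\{f:\max f<\beta\}$. By the Hahn–Banach and Riesz theorems, a nonzero measure separates the two sets. It is bounded above on the second set, so it is nonnegative. After normalization we obtain a probability on $\hat\Omega$ such that $\mathbb Ef_P\ge\beta$ for all $P$.

Since the effects form a cone, it follows that

$$
\mathbb E[\pi\Phi(T,0)e_0]\ge\beta,\qquad \mathbb E[\pi L_P]\ge0\quad\text{for every causal plan } P. \tag{10}
$$

Let $\mathcal F_t$ be generated by $e_0$ and $X_{re}|_{[0,t]}$. Fix $t\in(0,T)$, and let $g$ be a continuous function of $e_0$ and of finitely many samples taken strictly before $t$. Use (10) with $w=\pm\varphi g$, and let $\varphi$ concentrate at $t$. By continuity in time,

$$
\mathbb E[\pi\Phi(T,t)B(t)g]=0 .
$$

If $i=2$, use also $w=0$ and $\alpha_1=\varphi g$, and let $\varphi^2$ concentrate at $t$. Then

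$$
\mathbb E[\pi\Phi(T,t)H(t)(g,g)]\ge0 .
$$

References are continuous, so $e_0$ and the samples strictly before $t$ generate $\mathcal F_t$. The functions $g$ are therefore dense in $L^2(\mathcal F_t;\mathbb R^m)$. All other factors are bounded, so both relations extend to this space.

Take $g=\mathbf 1_Z\,\alpha$ with $Z\in\mathcal F_t$ and $\alpha\in\mathbb Q^m$. This yields (5), and (6) if $i=2$. We have constructed an arc of order $i$. The first inequality of (10) now gives $\beta\le\mathbb E[p(0)e_0]\le\Lambda_i(T)$. ∎

Let $\lambda<\lambda_i$, and choose $T$ with $\Lambda_i(T)<e^{-\lambda T}$. Lemma 3 provides a causal plan $P$ and $\eta>0$ such that

$$
|\Phi(T,0)e_0+L_P|\le e^{-\lambda T}-2\eta\quad\text{on }\Omega .
$$

We describe the controller on $[0,T]$. By applying a symmetry, we may suppose that $X_{re}(0)\in K$. Put $\varepsilon=N_i(0)$. If $\varepsilon=0$, apply $\tau=\tau_{re}$. Otherwise, run the plan with $e_0=e_q(0)/\varepsilon$, as follows.

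*Case $i=2$.* Fix $M\ge C_0/\eta$ and apply (7)–(8). By Lemma 1, the input is bounded, and for $\varepsilon$ below some $\varepsilon_0>0$,

$$
N_i(T)\le e^{-\lambda T}N_i(0),\qquad \max_{[0,T]}N_i\le CN_i(0). \tag{11}
$$

*Case $i=1$.* Apply (7) with $E=(1-t/\theta)_+e_\xi(0)+\varepsilon w$, where $\theta\in(0,T)$ is now a constant. By (3), all errors are $O(\varepsilon)$, and

$$
|e_q(T)-\varepsilon(\Phi(T,0)e_0+L_P)|\le C\theta\varepsilon+O(\varepsilon^2),
$$

with $C$ independent of $\theta$. Fix $\theta\le\eta/C$. Then (11) holds for small $\varepsilon$, and $|\tau-\tau_{re}|=O(\varepsilon)$.

Since $\mathcal R$ is shift-invariant, the procedure can be restarted at $T,2T,\dots$ Iterating (11) gives (4). This completes the proof of Theorem 1. ∎

## 5. Global tracking with a prescribed saturation

In this section the input must lie in a given compact convex set $U$ with $V\subset\operatorname{int}U$. The margin may be arbitrarily small. The controller steers the system to the last sampled position of the reference, and repeats this over shorter and shorter intervals.

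**Theorem 2.** *Let Assumption 1 and Condition C2 hold. There is a causal controller with values in $U$ such that $\operatorname{dist}(X(t),X_{re}(t))\to0$ for every reference, and for every initial state from which $X_{re}(0)$ can be reached in positive time with inputs in $U$.*

*If moreover $0<\lambda<\lambda_1$, this controller can be chosen to achieve the rate $\lambda$ in $N_1$. If $0<\lambda<\lambda_2$, the same is true in $N_2$, provided $U$ contains a sufficiently large ball.*

The proof rests on the following form of the second-order open mapping principle (compare [13, Ch. 20]). Let $\mathcal O$ be the set of triples $(X,Y,h)$ such that $X$ can be steered to $Y$ in time exactly $h$, with inputs in $U$.

**Lemma 4.** *Under C2, the triple $(X_{re}(0),X_{re}(h),h)$ is interior to $\mathcal O$ for every reference and every $h>0$.*

*Proof.* Fix the reference and take $T=h$. If the cone of effects were not all of $\mathbb R^n$, some $\pi\ne0$ would be nonnegative on it. This $\pi$ would define a deterministic arc of order 2, contrary to C2.

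Hence each of the $2n$ vectors $\pm\mathbf e_k$ is the effect of a plan. Combine these plans, using as weights the positive and negative parts of the coordinates of a vector $z$ with $|z|\le1$. We obtain a plan $P_z$ that has effect $z$ and depends continuously on $z$.

Choose $\mu>0$ such that $U$ contains the closed $3\mu$-neighborhood of $V$. Apply Lemma 1 to $P_z$, with zero initial error and $M=\mu/C_0$. The reference is fixed, so $\Delta=o(\varepsilon)$ uniformly in $z$. We may therefore fix $\varepsilon>0$ such that, for all $|z|\le1$,

$$
|\tau-\tau_{re}|\le2\mu,\qquad |e_q(h)-\varepsilon z|\le\varepsilon/2 .
$$

Let $\xi_z=\xi_{re}+E$ be the corresponding path, where $E$ is extended by zero after time $h$.

Now let $((q_0,\xi_0),(q_1,\xi_1),h')$ be close to the given triple. Add to $\xi_z$ the affine function of time that makes it equal to $\xi_0$ at $0$ and to $\xi_1$ at $h'$. Solve $\dot q=F(q,\xi)$ from $q_0$. By continuous dependence, uniformly in $z$, the input $\dot\xi-G(q,\xi)$ stays in $U$, and the continuous map

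$$
\Psi(z)=\exp^{-1}_{q_{re}(h)}q(h')-\exp^{-1}_{q_{re}(h)}q_1
$$

satisfies $|\Psi(z)-\varepsilon z|\le\varepsilon$. By Brouwer's theorem, $z\mapsto z-\Psi(z)/\varepsilon$ has a fixed point in the unit ball. For this $z$, we have $q(h')=q_1$. ∎

*Proof of Theorem 2.* For each $k\in\mathbb Z$, the triples of Lemma 4 with $X_{re}(0)\in K$ and $h\in[2^k,2^{k+1}]$ form a compact subset of $\operatorname{int}\mathcal O$. So there is $\eta_k>0$ such that their durations can be shortened by any amount up to $\eta_k$. By symmetry, this holds for all references. For $h\in(2^k,2^{k+1}]$, put

$$
\rho(h)=\min\{\eta_k,\ h^2/(1+h)\}.
$$

Set $t_0=0$, and steer the system to $X_{re}(0)$, arriving at a time $t_1=h_1>0$. Suppose that $X(t_j)=X_{re}(t_{j-1})$, with $t_j-t_{j-1}=h_j$. The point $X_{re}(t_j)$ is known at time $t_j$. Steer the system to it in time

$$
h_{j+1}=h_j-\rho(h_j).
$$

The sequence $h_j$ decreases to zero, because $\rho$ is bounded below on compact subsets of $(0,\infty)$. Also $1/h_{j+1}\le1/h_j+1$, so $t_j\to\infty$. Velocities are bounded in a fixed neighborhood of $\Gamma K$. Hence, for large $j$ and $t\in[t_j,t_{j+1}]$, both $X(t)$ and $X_{re}(t)$ lie within $Ch_j$ of $X_{re}(t_{j-1})$. The error tends to zero.

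The steering trajectories can be selected in a Borel way. Indeed, the trajectories of finite duration with inputs in $U$ form a countable union of compact metric spaces. On each of them, the continuous map giving the endpoints and the duration has a Borel right inverse.

For the last two statements, switch permanently to the controller of Theorem 1 at the first time when $N_i\le\varepsilon_0$. For $i=1$, its values lie in $U$ if $\varepsilon_0$ is small. For $i=2$, they lie in $U$ by the hypothesis on $U$. ∎

## 6. Examples

### 6.1 Underactuated vehicles

Consider a mechanical system with configuration $\eta$, actuated velocities $\xi$ and unactuated velocities $\nu$. Thus $q=(\eta,\nu)$, with a product metric, and

$$
\dot\eta=J_1(\eta)\xi+J_2(\eta)\nu,\qquad \dot\nu=Z(\eta,\nu,\xi),
$$

where $(J_1\ J_2)$ is invertible.

**Proposition 1.** *Let Assumption 1 hold. Suppose that, at each reference state, the quadratic form $\mu\,\partial^2_\xi Z$ is indefinite for every covector $\mu\ne0$. Then $\Lambda_2\equiv0$. In particular, $\lambda_2=+\infty$ and C2 holds.*

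*Proof.* Write $p=(p_\eta,p_\nu)$ along an arc of order 2. Since $pH=p_\nu\partial_\xi^2Z$, condition (6) forces $p_\nu=0$ on $(0,T)$. Hence, for $0<t\le s<T$,

$$
\mathbb E[\pi\Phi(T,s)\partial_\nu\mid\mathcal F_t]=0 .
$$

Differentiating at $s=t$, by dominated convergence, gives $p(t)\partial_\nu F=0$. This reads $p_\eta J_2=0$. Condition (5) gives $p_\eta J_1=0$. Thus $p(t)=0$, and $p(0)=\mathbb E[p(t)\Phi(t,0)\mid\mathcal F_0]=0$. ∎

**Corollary 1.** *For (1) or (2), let $\mathcal R$ consist of all motions with inputs in $V$ whose kinetic energy stays below a given constant.*

*(a) Every rate is achieved in $N_2$ by some causal controller with bounded inputs.*

*(b) If $V\cup\{0\}\subset\operatorname{int}U$, one causal controller with values in $U$ makes the error converge to zero from every initial state. For (2) this holds for every reference. For (1) it holds for every reference that starts at rest.*

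*For a given rate and a sufficiently large $U$, one controller has both properties.*

*Proof.* The forms $ur$ and $\omega_1\omega_2$ are indefinite, so Proposition 1 applies. It remains to check the reachability required in Theorem 2.

For $c_3\ne0$, any state of (2) can be steered to any other with arbitrarily small torques [16].

For (1), apply Lemma 4 to the class of rest states. Each rest state has a neighborhood in which any point can be steered to any other. The rest states form a connected set, so they are mutually reachable. With $\tau=0$, the energy $m_1u^2+m_2v^2+m_3r^2$ decays exponentially, and the vessel converges to a rest state. Hence every rest state is reachable from every state. ∎

**Remark 2.** For the particular controller of [1], non-convergence of $\psi_{re}$ does not suffice. Take $u_{re}=v_{re}=0$, zero yaw errors and small remaining errors. The variable $W$ of [1] then satisfies

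$$
\dot W_1=-kW_1+r_{re}W_2,\qquad \dot W_2=-r_{re}W_1,
$$

with $k>0$, so $|W|$ is nonincreasing. If $W_1(0)=0$, then $\|W_1\|_{L^2}\le|W(0)|\,\|r_{re}\|_{L^2}/k$. Consequently $|W_2(t)-W_2(0)|\le|W(0)|\,\|r_{re}\|_{L^2}^2/k$. For $r_{re}=1/(t+2/k)$ the heading diverges, yet $|W_2(t)|\ge|W(0)|/2$ for all $t$. None of our proofs uses the theorems of [1].

### 6.2 A system that cannot be stabilized without preview

The letters in this subsection are independent of those in (1). Let $q=(s,a,z)\in\mathbb R\times\mathbb R\times\mathbb R^3$ and $m=2$. Put

$$
D=\begin{pmatrix}1&0&0\\0&2&0\\0&-1&3\end{pmatrix},\qquad f(x)=\begin{pmatrix}x^2\\-2x\\0\end{pmatrix}.
$$

For a constant $k>0$, consider

$$
\begin{aligned}
&\dot s=1+a,\qquad \dot a=\xi_2,\qquad \dot\xi_1=-\xi_1+\tau_1,\qquad \dot\xi_2=\tau_2,\\
&\dot z=(1+a)\big(Dz+f(\xi_1)\big)+b,\qquad b=\big(a+k(a^2+\xi_2^2),\ 0,\ \xi_1(\xi_2-4a)\big)^\top .
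\end{aligned}\tag{12}
$$

The references are the solutions with $a=\xi_2=0$, $|\xi_1|\le1$ and $|\tau_1|\le1$. We write $\sigma=\xi_{1,re}$ and $\chi=\tau_{1,re}$, so that $\dot\sigma=\chi-\sigma$.

Let $\Gamma$ consist of the maps $(s,a,z)\mapsto(s+s_0,a,z+e^{sD}z_0)$. They preserve (12) and the complete metric $ds^2+da^2+|dz-Dz\,ds|^2$, and they act transitively on $(s,z)$. Thus Assumption 1 holds.

The quantities

$$
\delta=s-s_{re},\qquad \zeta=e^{-\delta D}z-z_{re},\qquad y=\xi_1-\sigma
$$

are invariant under $\Gamma$. The norm of $\mathbf e=(\delta,a,\zeta,y,\xi_2)$ is therefore uniformly equivalent to $N_1$ near zero. We have $\dot\delta=a$ and

$$
\dot\zeta=D\zeta+e^{-\delta D}\big[(1+a)f(\sigma+y)+b\big]-f(\sigma). \tag{13}
$$

**Theorem 3.** *For $k$ large enough, System (12) has the following properties.*

*(a) Its linearization along every reference is controllable on every interval. For each $h>0$, a controller that knows the reference on $[0,h]$ can cancel all sufficiently small errors at time $h$, uniformly over the references and with any input margin.*

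*(b) There is $C>0$ such that, for every causal controller, bounded or not, and every $\varepsilon\in(0,1)$, there are a reference and an initial error with $|\mathbf e(0)|=\varepsilon$ for which $|\mathbf e|$ reaches $1$ no later than time $\ln(C/\varepsilon)$.*

*Proof of (a).* The linearization of (13) is

$$
\dot\zeta=D\zeta+f'(\sigma)y+af(\sigma)-\delta Df(\sigma)+\big(a,0,\sigma(\xi_2-4a)\big)^\top .
$$

Here and below, $Df(\sigma)$ is the product of the matrix $D$ and the vector $f(\sigma)$. If the linearization is not controllable on an interval, there is a nonzero adjoint solution $(p_\delta,p_a,\ell)$ satisfying (5) on that interval. The adjoint equations are

$$
\dot\ell=-\ell D,\qquad \dot p_\delta=\ell Df(\sigma),\qquad \dot p_a=-p_\delta-\ell f(\sigma)-\ell_1+4\sigma\ell_3,
$$

and (5) reads

$$
\ell_2=\sigma\ell_1,\qquad p_a=-\sigma\ell_3 .
$$

The first constraint says that $\ell f'(\sigma)=0$, so $c_0=p_\delta+\ell f(\sigma)$ is constant. Differentiating the two constraints gives, almost everywhere,

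$$
\ell_3=\chi\ell_1,\qquad c_0+\ell_1=\chi\ell_3 .
$$

Therefore $c_0\ell_1+\ell_1^2=\ell_3^2$. But $\ell_1=c_1e^{-t}$ and $\ell_3=c_3e^{-3t}$, and the functions $e^{-t},e^{-2t},e^{-6t}$ are linearly independent. Hence $c_1=c_3=0$. Then $\ell_2$, $p_a$, $c_0$ and $p_\delta$ vanish, a contradiction.

In particular C2 holds. The second claim follows from Lemma 4 and compactness.

*Proof of (b).* Let $\chi(t)\in\{-1,1\}$ change sign at the jumps of a Poisson process of intensity 1, and use the filtration of $\chi$. Then $\chi(t)+2\int_0^t\chi$ is a martingale. For adapted Lipschitz processes $Y_0,Y_1$, write

$$
\mathcal L(Y_0+\chi Y_1)=\dot Y_0+\chi(\dot Y_1-2Y_1).
$$

By the product rule, $Y-\int\mathcal LY$ is a martingale for $Y=Y_0+\chi Y_1$, as long as these processes and their derivatives remain bounded. By causality, the state of (12) is adapted.

Now put $\ell=(1,\sigma,\chi)$. Then

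$$
\mathcal L\ell+\ell D=(0,\chi-\sigma,-2\chi)+(1,2\sigma-\chi,3\chi)=\ell .
$$

Also $\ell f(\sigma+y)-\ell f(\sigma)=y^2$. Let $\varrho=|(\delta,a,\xi_2)|$. Expanding (13) in $(\delta,a,\xi_2)$ for $|\mathbf e|\le1$, we get

$$
\begin{aligned}
(\mathcal L-1)(\ell\zeta)={}&y^2+ke^{-\delta}(a^2+\xi_2^2)+\big[\delta(3\sigma^2-2\sigma\chi)-a\sigma^2\big]\\
&+\big[a+\chi\sigma(\xi_2-4a)\big]+R .
\end{aligned}
$$

The remainder satisfies $|R|\le C_1\varrho(|y|+\varrho)\le y^2+C_2\varrho^2$, where $C_1,C_2$ do not depend on $k$.

The two brackets can be cancelled exactly. Since $\chi^2=1$,

$$
(\mathcal L-1)(\sigma^2\delta)=a\sigma^2-\delta(3\sigma^2-2\sigma\chi),\qquad
(\mathcal L-1)(\chi\sigma a)=a+\chi\sigma(\xi_2-4a).
$$

Moreover, $(\mathcal L-1)(-\delta^2)=\delta^2-2\delta a\ge\delta^2/2-2a^2$. Define

$$
W=\ell\zeta+\sigma^2\delta-\chi\sigma a-2C_2\delta^2 .
$$

For $|\mathbf e|\le1$ we have $e^{-\delta}\ge1/3$, and so

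$$
(\mathcal L-1)W\ge(k/3-5C_2)(a^2+\xi_2^2).
$$

Take $k\ge15C_2$. Let $t_*$ be the first time at which $|\mathbf e|=1$, and let $C$ bound $|W|$ on $\{|\mathbf e|\le1\}$. Then $e^{-t}W$, stopped at $t_*$, is a submartingale.

Start with $\zeta(0)=(\varepsilon,0,0)^\top$ and all other errors zero. For every $t$,

$$
\varepsilon=W(0)\le C\,\mathbb E\big[e^{-\min(t,t_*)}\big].
$$

Letting $t\to\infty$ gives $\mathbb E[e^{-t_*}]\ge\varepsilon/C$. Hence $t_*\le\ln(C/\varepsilon)$ for at least one realization of the reference. ∎

The proof of (b) uses no bound on $\tau$. The example satisfies C2, while Theorem 1 shows that it violates both C1(1) and C1(2). Thus the random arcs in the criterion cannot be replaced by deterministic ones.

**Remark 3.** The unboundedness of $(s_{re},z_{re})$ is not essential. Append to (12) the equations $\dot z'=-(1+a)Dz'+\xi'$ and $\dot\xi'=\tau'$ in $\mathbb R^3$, with $\xi'=0$ on references. For $s_0=\ln\frac{3+\sqrt5}2$, the matrix $e^{s_0D}\oplus e^{-s_0D}$ is conjugate to $A_0\oplus A_0^2\oplus A_0^3$, where $A_0=\left(\begin{smallmatrix}2&1\\1&1\end{smallmatrix}\right)$. It therefore preserves a lattice of $\mathbb R^6$. Take the quotient by the corresponding symmetries and by $s\mapsto s+s_0$. All references now lie in one compact set. The linearizations remain controllable, and no causal controller is Lyapunov stable.

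## 7. Conclusion

For systems of the form $(S)$ and references satisfying Assumption 1, we have characterized uniform local exponential tracking without preview and identified the optimal rate. The obstruction is a singular arc with a martingale adjoint, and it can be present even when every linearization is controllable. Convergence alone holds with any input margin, under the deterministic Condition C2 and reachability of the initial point of the reference.

The controllers use memory, the exact model and the full state, and they are obtained by existence arguments. The smallest input bound that allows a given rate in $N_2$ is not determined here.

## References

[1] S. Laghrouche, M. Harmouche and Y. Chitour, "Global tracking for an underactuated ships with bounded feedback controllers," arXiv:1303.5120, 2013.

[2] Z.-P. Jiang, "Global tracking control of underactuated ships by Lyapunov's direct method," *Automatica*, vol. 38, 2002.

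[3] K. D. Do, Z.-P. Jiang and J. Pan, "Universal controllers for stabilization and tracking of underactuated ships," *Systems Control Lett.*, vol. 47, 2002.

[4] B.-L. Ma, "Global uniform asymptotic stabilization and κ-exponential trajectory tracking of underactuated surface ships with non-diagonal inertia/damping matrices," arXiv:1111.1029, 2011.

[5] K. Y. Pettersen and M. Krstić, "Control of underactuated surface vessels," Parts I and II, arXiv:2611.28620 and arXiv:2611.28622, 2026.

[6] D. A. Lizárraga, "Obstructions to the existence of universal stabilizers for smooth control systems," *Math. Control Signals Systems*, vol. 16, 2004.

[7] P. Morin and C. Samson, "Practical stabilization of driftless systems on Lie groups: the transverse function approach," *IEEE Trans. Automat. Control*, vol. 48, 2003.

[8] I. R. Manchester and J.-J. E. Slotine, "Control contraction metrics: convex and intrinsic criteria for nonlinear feedback design," *IEEE Trans. Automat. Control*, vol. 62, 2017.

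[9] B. Yi, R. Wang and I. R. Manchester, "On necessary conditions of tracking control for nonlinear systems via contraction analysis," arXiv:2009.08662, 2020.

[10] R. T. Rockafellar and R. J.-B. Wets, "Nonanticipativity and $L^1$-martingales in stochastic optimization problems," *Math. Programming Study*, vol. 6, 1976.

[11] B. Acciaio, M. Beiglböck, F. Penkner and W. Schachermayer, "A model-free version of the fundamental theorem of asset pricing and the super-replication theorem," *Math. Finance*, vol. 26, 2016.

[12] E. Trélat, G. Wang and Y. Xu, "Characterization by observability inequalities of controllability and stabilization properties," *Pure Appl. Anal.*, vol. 2, 2020.

[13] A. A. Agrachev and Yu. L. Sachkov, *Control Theory from the Geometric Viewpoint*. Springer, 2004.

[14] F. Bullo and A. D. Lewis, *Geometric Control of Mechanical Systems*. Springer, 2005.

[15] G. Ts. Chikrii, "Principle of time stretching in evolutionary games of approach," *J. Automat. Inform. Sci.*, vol. 48, 2016.

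[16] P. E. Crouch, "Spacecraft attitude control and stabilization: applications of geometric control theory to rigid body models," *IEEE Trans. Automat. Control*, vol. 29, 1984.
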